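\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage{times,fullpage,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theos}{Theorem}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\bf\LARGE The geodesics of reflected mirror descent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when reflecting mirror descent steps produces exact Riemannian geodesics. A mirror step avoids the Hessian of its potential, but agrees with the exponential map of the Hessian metric only to first order. We consider the scheme that reflects alternately in the primal and the dual co-ordinates, which also needs only the mirror map and its inverse. We prove that this scheme follows geodesics without error, at every step-size, if and only if the variance function of the potential is a polynomial of degree at most two. For every other potential the local error is of order exactly four. The result holds in all dimensions, and so gives a geometric characterization of the exponential families with quadratic variance function. It implies that (1) a single closed formula gives the exponential map of all these families, and another gives its inverse; (2) in dimension at least two, Riemannian gradient descent is reflected mirror descent with a rescaled step-size precisely for the simple quadratic families; and (3) the Bhattacharyya centroid of two nearby distributions is always their Fisher--Rao midpoint precisely for the quadratic families.
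\end{abstract}

\section{Introduction}

Many online learning algorithms adapt gradient descent to a geometry described by a convex potential. Let $\Theta\subset\mathbb{R}^p$ be open and convex, and let $G:\Theta\to\mathbb{R}$ be smooth with positive definite Hessian. The mirror map $g=\nabla G$ is a diffeomorphism onto a connected open set $\Phi$, and its inverse $h$ is the gradient of the convex conjugate $H$. For a cost function $f$ and a step-size $\alpha$, mirror descent~\cite{NY} makes the update
\begin{equation}
\label{EqnMD}
\theta\;\mapsto\; h\bigl(g(\theta)-\alpha\nabla f(\theta)\bigr).
\end{equation}
Raskutti and Mukherjee~\cite{RM} showed that this is Amari's natural gradient step~\cite{Amari} in the dual co-ordinate $\mu=g(\theta)$. They observed that \eqref{EqnMD} therefore approximates a step along a geodesic to first order, without forming a Hessian. We ask when the two maps $g$ and $h$ can deliver the geodesic itself.

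\subsection{Riemannian gradient descent and reflected mirror steps}

The map $g$ is an isometry from the primal manifold $(\Theta,\nabla^2G)$ to the dual manifold $(\Phi,\nabla^2H)$. Throughout, a geodesic is a constant-speed Levi-Civita geodesic of this metric, and $\exp$ is its exponential map. Riemannian gradient descent~\cite{Bonnabel} makes the update
\begin{equation}
\label{EqnRGD}
\theta\;\mapsto\;\exp_\theta\bigl(-\alpha\,[\nabla^2G(\theta)]^{-1}\nabla f(\theta)\bigr).
\end{equation}
The usual way to bring a natural gradient step closer to \eqref{EqnRGD} is to add a term involving the Christoffel symbols~\cite{LSK,SSE}, which here are built from third derivatives of $G$.

The Levi-Civita connection is the average of the flat connections of the co-ordinates $\theta$ and $\mu$. This suggests travelling half of each step in each system. We take half a mirror step, and then reflect the starting point through the result in the primal co-ordinates:
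\begin{equation}
\label{EqnR}
R_\theta(\xi)=2h\bigl(g(\theta)+\tfrac12\xi\bigr)-\theta .
\end{equation}
We call $\theta\mapsto R_\theta(-\alpha\nabla f(\theta))$ \emph{reflected mirror descent}. To continue in the same direction, we keep reflecting in the two systems in turn. With $\mu_s=g(\theta_s)$ for integer and half-integer $s$, the \emph{alternating reflection scheme} is
\begin{equation}
\label{EqnScheme}
\mu_{k+1/2}=2\mu_k-\mu_{k-1/2},\qquad \theta_{k+1}=2\theta_{k+1/2}-\theta_k .
\end{equation}
Each step evaluates $g$ once and $h$ once. Eliminating the half-integer points gives $\theta_{k+1}=\sigma_{\theta_k}(\theta_{k-1})$, where
\begin{equation}
\label{EqnSigma}
\sigma_\theta(y)=2h\Bigl(2g(\theta)-g\bigl(\tfrac{\theta+y}{2}\bigr)\Bigr)-\theta
\end{equation}
is defined whenever the argument of $h$ lies in $\Phi$.

The same recursion expresses stationarity of $\sum_kJ(\theta_k,\theta_{k+1})$ for the Jensen divergence
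\[
J(x,y)=G(x)+G(y)-2G\bigl(\tfrac{x+y}{2}\bigr).
\]
It is thus a variational integrator. The idea of using a divergence as a discrete Lagrangian is due to Leok and Zhang~\cite{LZ}. Our concern is when this integrator makes no error.

\subsection{Variance functions of exponential families}

The \emph{variance function} of $G$ is its Hessian written in the dual co-ordinates:
\[
V(\mu)=\nabla^2G(h(\mu)),\qquad\mu\in\Phi .
\]
If $G$ is the log-partition function of an exponential family, then $V(\mu)$ is the covariance matrix at mean $\mu$, and our metric is the Fisher--Rao metric. The proofs below do not require $G$ to arise in this way.

We call $V$ \emph{quadratic} if its entries are polynomials of degree at most two, and then write $W(\mu)$ for its homogeneous part of degree two. It is \emph{simple quadratic} if $W(\mu)=\kappa\mu\mu^T$ for a constant $\kappa$, and \emph{affine} if $W=0$. Morris~\cite{Morris} found the six quadratic families on the line. In higher dimensions the affine families are, up to affine maps, products of Gaussian and Poisson families~\cite{Letac}. Casalis classified the simple quadratic families~\cite{Casalis96} and showed that the homogeneous quadratic ones are Wishart families on symmetric cones~\cite{Casalis91}. Table~\ref{TableV} gives examples.

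\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Family & $G(\theta)$ & $V(\mu)$ & Type\\ \hline
$\mathcal{N}(\theta,I)$ & $\frac12\|\theta\|_2^2$ & $I$ & affine\\ \hline
Poisson & $e^\theta$ & $\mu$ & affine\\ \hline
Bernoulli, categorical & $\log(1+\sum_ie^{\theta_i})$ & $\mathrm{diag}(\mu)-\mu\mu^T$ & simple quadratic\\ \hline
Negative multinomial & $-\log(1-\sum_ie^{\theta_i})$ & $\mathrm{diag}(\mu)+\mu\mu^T$ & simple quadratic\\ \hline
Wishart & $-n\log\det(-\theta)$ & $a\mapsto\mu a\mu/n$ & quadratic\\ \hline
Inverse Gaussian & $-\sqrt{-2\theta}$ & $\mu^3$ & not quadratic\\ \hline
\end{tabular}
\caption{Variance function examples}
\label{TableV}
\end{center}
\end{table}

Some of these classes have known geometric descriptions. Tojo and Yoshino~\cite{TY} identify the quadratic families on the line with those of constant Hessian sectional curvature in the sense of Shima~\cite{Shima}. In any dimension, that curvature condition is equivalent to $V$ being simple quadratic; see Sakamoto~\cite{Sakamoto}. It leaves out the matrix Wishart families.

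There are also known cases in which averaging in the two co-ordinate systems gives Riemannian midpoints. For the log-determinant potential, the Jensen centroid of two matrices is their geometric mean~\cite{CM,Sra}. Nielsen and Okamura~\cite{NO} study a different construction, which repeatedly replaces two points by their primal and dual midpoints. They give sufficient conditions for it to preserve the Riemannian midpoint, based on a symmetry that is available on symmetric spaces with parallel cubic form. The cubic form is not parallel for the Poisson or Bernoulli family, since their skewness is not constant.

\subsection{Our contribution}

We prove that the scheme \eqref{EqnScheme} is exact if and only if $V$ is quadratic (Theorem~\ref{ThmMain}). This extends the result of~\cite{CM,Sra} from the log-determinant to every quadratic variance function, and shows that it extends no further. The main difficulty is necessity. When $p\ge2$, the leading error of the scheme involves only part of the third derivative of $V$, and we need a rigidity argument to show that the remaining part vanishes as well. We then derive the exponential map of every quadratic family in closed form (Theorem~\ref{ThmExp}), and determine when \eqref{EqnRGD} is equivalent to reflected mirror descent (Theorem~\ref{ThmGD}). None of the proofs uses a classification of variance functions. To our knowledge these characterizations are new.

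\section{Exactness through alternating reflections}

This section proves the characterization. We first collect some identities for $V$, then expand a geodesic in a chart adapted to the scheme, and then establish the rigidity statement.

\subsection{Identities for the variance function}

We write $V'[x]$, $V''[x,y]$ and so on for derivatives of $V$ with respect to $\mu$. These are symmetric matrices. When $V$ is quadratic we put $W(x,y)=\frac12V''[x,y]$, so that $W(x)=W(x,x)$. A substitution $\theta=A\tilde\theta$ replaces $\mu$ by $A^T\mu$ and $V$ by $A^TVA$, and all our constructions are compatible with it. We may therefore assume $V=I$ at any one chosen point.

At a point $\theta$, with $V=V(g(\theta))$, the chain rule gives $\nabla^3G[a,b,c]=c^TV'[Va]\,b$. Hence
\begin{equation}
\label{EqnComm}
V'[Va]\,b=V'[Vb]\,a .
\end{equation}
Define the commutative product $a\circ b=V^{-1}V'[Va]\,b$, written $a\circ_\theta b$ when the point matters. It satisfies $c^TV(a\circ b)=\nabla^3G[a,b,c]$, and the geodesic equation is
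\begin{equation}
\label{EqnGeo}
\ddot\gamma=-\tfrac12\,\dot\gamma\circ_\gamma\dot\gamma .
\end{equation}
Differentiating $\nabla^3G[a,c,d]=c^TV'[Va]\,d$ with respect to $\theta$ in the direction $b$ gives
\begin{equation}
\label{EqnCurv}
c^TV''[Va,Vb]\,d=\nabla^4G[a,b,c,d]-(a\circ b)^TV(c\circ d).
\end{equation}
Up to a constant this is the Hessian curvature tensor of~\cite{Shima}. The right side is unchanged when the pairs $(a,b)$ and $(c,d)$ are exchanged, so
\begin{equation}
\label{EqnPair}
c^TV''[Va,Vb]\,d=a^TV''[Vc,Vd]\,b .
\end{equation}
Finally, let $Q_\theta(a;c)$ be the derivative of $\theta\mapsto a\circ_\theta a$ in the direction $c$. Differentiating $d^TV(a\circ a)=\nabla^3G[a,a,d]$ and using \eqref{EqnCurv}, we find
\begin{equation}
\label{EqnQ}
Q_\theta(a;c)=V^{-1}V''[Va,Va]\,c .
\end{equation}

\subsection{Geodesics in the midpoint chart}

For $\theta,y\in\Theta$ define
\[
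\eta_\theta(y)=g\bigl(\tfrac{\theta+y}{2}\bigr)-g(\theta).
\]
For fixed $\theta$ this is a chart on all of $\Theta$, with inverse $\eta\mapsto R_\theta(2\eta)$. In this chart $\sigma_\theta$ is the map $\eta\mapsto-\eta$. The chart is a real analogue of the canonical co-ordinates of K\"ahler geometry, with $J$ in the role of Calabi's diastasis~\cite{Calabi}.

At a point where $V=I$, associate with each $v\in\mathbb{R}^p$ the vectors $r$, $T_1$ and $T_2$ given by
\[
r=V''[v,v]\,v,\qquad T_1=V'''[v,v,v]\,v,\qquad w^TT_2=v^TV'''[v,v,w]\,v\quad\text{for all }w .
\]
The quintic form $P(v)=v^TV'''[v,v,v]\,v$ satisfies
\begin{equation}
\label{EqnP}
P(v)=v^TT_1=v^TT_2,\qquad\nabla P(v)=2T_1+3T_2 .
\end{equation}

\begin{lems}
\label{LemExpand}
Suppose $V(g(\theta))=I$. Let $\gamma(t)=\exp_\theta(tv)$ and $\eta(t)=\eta_\theta(\gamma(t))$. Then
\[
\eta(t)=\frac t2\,v-\frac{t^3}{48}\,r-\frac{t^4}{384}\,(2T_1+T_2)+O(t^5).
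\]
\end{lems}

\begin{proof}
Put $m=(\theta+\gamma)/2$ and $u=v\circ_\theta v$. We have $\eta(0)=0$ and $\dot\eta=\frac12\nabla^2G(m)\dot\gamma$, so $\dot\eta(0)=v/2$. Differentiate again, use \eqref{EqnGeo}, and apply the midpoint rule on the segment from $m$ to $\gamma$:
\[
\ddot\eta=-\tfrac14\nabla^2G(m)\bigl(\dot\gamma\circ_\gamma\dot\gamma-\dot\gamma\circ_m\dot\gamma\bigr)
=-\tfrac14\nabla^2G(m)\,Q_{(\gamma+m)/2}(\dot\gamma;\gamma-m)+O(t^3).
\]
Up to errors $O(t^2)$,
\[
\nabla^2G(m)\,a=a+\tfrac t2\,v\circ a,\qquad
\tfrac{\gamma+m}{2}=\theta+\tfrac{3t}{4}v,\qquad
\dot\gamma=v-\tfrac t2u,\qquad
\tfrac2t(\gamma-m)=v-\tfrac t4u .
\]
By \eqref{EqnQ}, $Q_\theta(v;v)=r$, and the derivative of $Q_\theta(v;v)$ with respect to $\theta$ in the direction $v$ is $-v\circ r+T_1+2V''[u,v]v$. Hence $\ddot\eta=-\frac t8(r+tE)+O(t^3)$, where
\begin{align*}
E&=\tfrac12\,v\circ r+\tfrac34\bigl(-v\circ r+T_1+2V''[u,v]v\bigr)-V''[u,v]v-\tfrac14V''[v,v]u\\
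&=\tfrac34T_1-\tfrac14\bigl(v\circ r+V''[v,v]u-2V''[u,v]v\bigr).
\end{align*}
To evaluate the last bracket, differentiate the case $w^TV''[Vv,Vv]v=v^TV''[Vv,Vw]v$ of \eqref{EqnPair} with respect to $\theta$ in the direction $v$. This gives
\[
w^TT_1+2w^TV''[u,v]v=w^TT_2+v^TV''[u,w]v+v^TV''[v,v\circ w]v .
\]
By \eqref{EqnPair}, the last two terms are $w^TV''[v,v]u$ and $(v\circ w)^Tr=w^T(v\circ r)$. The bracket therefore equals $T_1-T_2$, and $E=(2T_1+T_2)/4$. Integrating twice proves the lemma.
\end{proof}

Since $R_\theta(tv)$ has co-ordinate $tv/2$ in the chart, the lemma gives, for every potential,
\begin{align}
R_\theta(tv)&=\exp_\theta(tv)+\tfrac{t^3}{24}\,r+O(t^4),\label{EqnRetr}\\
\sigma_\theta(\gamma(-t))&=\gamma(t)+\tfrac{t^4}{96}\,(2T_1+T_2)+O(t^5).\label{EqnDefect}
\end{align}
The ordinary mirror step $h(g(\theta)+tv)$ differs from $\exp_\theta(tv)$ by $-\frac{t^2}{4}v\circ v+O(t^3)$. So reflection always gains one order of accuracy, with no further evaluation of $g$ or $h$.

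\subsection{A rigidity property of variance functions}

The hypothesis of the next lemma says only that a certain matrix has one null vector. The conclusion is that the matrix vanishes.

\begin{lems}
\label{LemRigid}
If $V'''(\mu)[\xi,\xi,\xi]\,V(\mu)^{-1}\xi=0$ for all $\mu\in\Phi$ and $\xi\in\mathbb{R}^p$, then $V$ is quadratic.
\end{lems}

\begin{proof}
Regard $M_k=V^{(k)}(\mu)[\xi,\dots,\xi]$ and $v=V(\mu)^{-1}\xi$ as functions of $(\mu,\xi)$. We claim that if $M_kv=0$ identically, then identically
\begin{equation}
\label{EqnClaim}
M_{k+1}v=0\qquad\text{and}\qquad M_{k+1}=-(k+1)\,M_kV^{-1}M_1 .
\end{equation}
Differentiate $M_kv=0$ with respect to $\mu$ in a direction $x$. By \eqref{EqnComm} we have $V'[x]v=M_1V^{-1}x$, so
\begin{equation}
\label{EqnDmu}
V^{(k+1)}[x,\xi,\dots,\xi]\,v=M_kV^{-1}M_1V^{-1}x .
\end{equation}
Since $v^TM_k=0$, it follows that $v^TV^{(k+1)}[x,\xi,\dots,\xi]\,v=0$ for all $x$. In particular $v^TM_{k+1}v=0$. When we differentiate this last identity with respect to $\xi$ in the direction $x$, the term containing the derivative of $M_{k+1}$ drops out, leaving $2x^TV^{-1}M_{k+1}v=0$. This is the first part of \eqref{EqnClaim}. Differentiating it in turn with respect to $\xi$ gives
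\[
(k+1)V^{(k+1)}[x,\xi,\dots,\xi]\,v+M_{k+1}V^{-1}x=0,
\]
and \eqref{EqnDmu} yields the second part.

Put $N_k=V^{-1}M_k$, and apply the claim with $k=3$ and then $k=4$. Since the matrices $M_k$ are symmetric, we may also transpose the formula for $M_4$. We obtain
\[
N_4=-4N_3N_1=-4N_1N_3,\qquad N_5=20N_3N_1^2 .
\]
In particular $N_1$ and $N_3$ commute. The derivative of $N_k$ with respect to $\mu$ in the direction $\xi$ is $N_{k+1}-N_1N_k$. Differentiating $N_4=-4N_3N_1$ in this way gives
\[
24N_3N_1^2=20N_3N_1^2-4N_3(N_2-N_1^2),
\]
so $N_3N_2=0$ identically. One more differentiation gives
\[
0=(N_4-N_1N_3)N_2+N_3(N_3-N_1N_2)=N_3^2-6N_1N_3N_2=N_3^2 .
\]
As $V$ is positive definite, $N_3$ is similar to the symmetric matrix $V^{-1/2}M_3V^{-1/2}$. Hence $N_3=0$. By polarization $V'''=0$ on the connected set $\Phi$, and $V$ is quadratic.
\end{proof}

\subsection{Main Result}

We can now characterize the potentials for which the scheme is exact.

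\begin{theos}
\label{ThmMain}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item The variance function $V$ is quadratic.
\item For every $\theta$, the map $\sigma_\theta$ is a Riemannian isometry near $\theta$.
\item For every geodesic $\gamma:[s-t,s+t]\to\Theta$, the point $\sigma_{\gamma(s)}(\gamma(s-t))$ is defined and equals $\gamma(s+t)$.
\item For every geodesic $\gamma$ defined near $0$, $\;\sigma_{\gamma(0)}(\gamma(-t))=\gamma(t)+o(t^4)$ as $t\to0$.
\end{enumerate}
\end{theos}

Statement (c) says that the scheme started from $\theta_0=\gamma(0)$ and $\theta_1=\gamma(t)$ returns $\theta_k=\gamma(kt)$ for as long as the geodesic exists, however large $t$ is. Necessity of (a) follows from the two lemmas. Sufficiency follows by showing that the metric is an even function in the midpoint chart.

\begin{proof}
\emph{(a) implies (b).} Fix $\theta$ and let $\mu=g(\theta)$. For $x,y$ near $0$ define
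\[
\delta(x,y)=g\bigl(h(\mu+x)+h(\mu+y)-\theta\bigr)-(\mu+y),\qquad z(x,y)=V(\mu+y)^{-1}\delta(x,y).
\]
Then $z(x,0)=V(\mu)^{-1}x$. Let $\partial_b$ denote the derivative with respect to $y$ in the direction $b$, and evaluate $V$ and $V'$ at $\mu+y$ unless indicated otherwise. Differentiating $Vz=\delta$ and using (a),
\[
V'[b]z+V\partial_bz=V(\mu+y+\delta)V^{-1}b-b=V'[Vz]V^{-1}b+W(Vz)V^{-1}b .
\]
The terms in $V'$ cancel by \eqref{EqnComm}. Thus $\partial_bz=V^{-1}W(Vz)V^{-1}b$, and \eqref{EqnPair} turns this into
\[
c^T\partial_bz=z^TW(b,c)\,z\qquad\text{for all }b,c .
\]
The coefficients of this equation are constant. The functions $s\mapsto z(x,sy)$ and $s\mapsto-z(-x,-sy)$ therefore solve the same ordinary differential equation, $c^T\dot z=z^TW(y,c)z$ for all $c$, with the same initial value. Hence $z(-x,-y)=-z(x,y)$, and the Jacobian $\partial z/\partial x$ is an even function of $(x,y)$. At $x=y=\eta$ this Jacobian is
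\[
V(\mu+\eta)^{-1}\,\nabla^2G\bigl(R_\theta(2\eta)\bigr)\,V(\mu+\eta)^{-1}.
\]
The derivative of $\eta\mapsto R_\theta(2\eta)$ is $2V(\mu+\eta)^{-1}$, so this matrix is one quarter of the metric tensor in the chart $\eta_\theta$. Since it is even in $\eta$, the map $\eta\mapsto-\eta$ is an isometry.

\emph{(b) implies (d).} An isometry that fixes $\theta$ and has derivative $-I$ there sends $\exp_\theta(-tv)$ to $\exp_\theta(tv)$ for all small $t$.

\emph{(d) implies (a).} Fix a point and normalize $V=I$ there. By \eqref{EqnDefect}, $2T_1+T_2=0$ for every $v$. Multiplying by $v^T$ and using \eqref{EqnP} gives $P\equiv0$, and hence also $2T_1+3T_2=0$. Thus $T_1=0$. In general co-ordinates this is the hypothesis of Lemma~\ref{LemRigid}.

\emph{(a) implies (c).} The Jacobian $V^{-1}$ of $h$ is rational, so $h$, $g$ and all geodesics are real analytic. The function
\begin{equation}
\label{EqnOdd}
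t'\mapsto g\Bigl(\frac{\gamma(s)+\gamma(s+t')}{2}\Bigr)+g\Bigl(\frac{\gamma(s)+\gamma(s-t')}{2}\Bigr)-2g(\gamma(s))
\end{equation}
is defined on $[-t,t]$ because $\Theta$ is convex. It is analytic, and it vanishes near $0$ by (b). It therefore vanishes at $t'=t$, which is (c).

Finally, (c) clearly implies (d).
\end{proof}

For exponential families, the parity of $z$ in the first step is closely related to the known orthogonality between polynomials of different degrees associated with a quadratic family~\cite{Pommeret}.

By (b), every quadratic family is a locally symmetric space in its Fisher--Rao metric. Symmetry of the metric alone does not make the scheme exact. The normal family on the line with unknown mean and variance is a hyperbolic plane, but its variance function has the entry $\mathrm{Var}(Y^2)=2(\mu_2^2-\mu_1^4)$, where $\mu_j=\mathbb{E}Y^j$.

\section{Consequences}

We now apply Theorem~\ref{ThmMain} to the exponential map, to Riemannian gradient descent, and to centroids.

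\subsection{The exponential map of a quadratic family}

First, the exponential map can be computed to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ evaluations of $g$ and $h$, and no Hessian. The method is an analogue of scaling and squaring for the matrix exponential.

\begin{cors}
\label{CorDouble}
Let $V$ be quadratic, and suppose $\exp_\theta(v)$ is defined, where $v=[\nabla^2G(\theta)]^{-1}\xi$. Put $y_0=R_\theta(2^{-n}\xi)$ and $y_{j+1}=\sigma_{y_j}(\theta)$. For large $n$ the points $y_0,\dots,y_n$ are defined, and $y_n=\exp_\theta(v)+O(4^{-n})$.
\end{cors}

\begin{proof}
By \eqref{EqnRetr}, $y_0=\exp_\theta(2^{-n}v_n)$ with $v_n=v+O(4^{-n})$. The domain of $\exp_\theta$ is open, so it contains $v_n$ for large $n$. Theorem~\ref{ThmMain}(c) then gives $y_j=\exp_\theta(2^{j-n}v_n)$ for $j\le n$.
\end{proof}

If the Hessian at the starting point is available, a single reflected step suffices. Define
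\[
\tau(\lambda)=\frac{\tanh\sqrt\lambda}{\sqrt\lambda}\quad(\lambda>-\pi^2/4),\qquad
\ell(\lambda)=\frac{\artanh\sqrt\lambda}{\sqrt\lambda}\quad(\lambda<1).
\]
Both functions equal $1$ at $0$. For $\lambda<0$ they are $\tan\sqrt{-\lambda}/\sqrt{-\lambda}$ and $\arctan\sqrt{-\lambda}/\sqrt{-\lambda}$. If $M$ is similar to a symmetric matrix, $\varphi(M)x$ means $\sum_\lambda\varphi(\lambda)x^{(\lambda)}$, summed over the nonzero components $x^{(\lambda)}$ of $x$ in the eigenspaces of $M$.

\begin{theos}
\label{ThmExp}
Let $V$ be quadratic and let $y=\exp_\theta(v)$. Write $V=V(g(\theta))$, $\xi=Vv$ and $\eta=\eta_\theta(y)$. Then
\begin{equation}
\label{EqnExpLog}
y=R_\theta\Bigl(\tau\bigl(\tfrac14W(\xi)V^{-1}\bigr)\,\xi\Bigr),
\qquad
\xi=2\,\ell\bigl(W(\eta)V^{-1}\bigr)\,\eta,
\end{equation}
and both right-hand sides are defined. In particular, two points are joined by at most one geodesic. Its length is $(\xi^TV^{-1}\xi)^{1/2}$, with $\xi$ given by the second formula.
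\end{theos}

Geodesics of many individual families are classical (see e.g.~\cite{AM,Nielsen}), whereas \eqref{EqnExpLog} treats all quadratic families at once. The hyperbolic tangent, the identity \eqref{EqnJP} and the power rule \eqref{EqnPower} below are familiar from Jordan pairs and bounded symmetric domains~\cite{Loos}. We derive what we need directly, by turning exactness into a Riccati equation.

\begin{proof}
Normalize $V(\mu)=I$ at $\mu=g(\theta)$, so that $\xi=v$. Let $\gamma(t)=\exp_\theta(tv)$ and $\eta(t)=\eta_\theta(\gamma(t))$. For small $t$, Theorem~\ref{ThmMain} shows that $\eta(t)$ is odd, so $\dot\eta(t)=\frac12V(\mu+\eta(t))\dot\gamma(t)$ is even. The expression \eqref{EqnOdd} vanishes for all small $s$ and $t'=t$. Differentiating it in $s$ at $s=0$ gives
\[
2\dot\eta+\tfrac12\bigl(V(\mu+\eta)+V(\mu-\eta)\bigr)\xi=2\xi,
\]
that is,
\begin{equation}
\label{EqnRiccati}
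\dot\eta=\tfrac12\bigl(\xi-W(\eta)\xi\bigr),\qquad\eta(0)=0 .
\end{equation}

Next, \eqref{EqnComm} is a polynomial identity in $\mu$, and its part of degree three reads $W(x,W(x)a)b=W(x,W(x)b)a$. So $c^TW(x,W(x)a)b$ is symmetric in $a,b,c$. Exchanging $a$ with $c$ and applying \eqref{EqnPair} with $V=I$, we get
\begin{equation}
\label{EqnJP}
W(x,W(x)a)\,b=W(x)W(a,b)\,x .
\end{equation}
Its derivative with respect to $x$ in a direction $w$ is
\begin{equation}
\label{EqnJPlin}
W(w,W(x)a)\,b+2W(x,W(x,w)a)\,b=2W(x,w)W(a,b)\,x+W(x)W(a,b)\,w .
\end{equation}
Let $N=W(\xi)$ and $\xi_i=N^i\xi$. We show by induction on $n=i+j+k$ that
\begin{equation}
\label{EqnPower}
W(\xi_i,\xi_j)\,\xi_k=\xi_{i+j+k+1}.
\end{equation}
For $i=j=0$ this is the definition. For $i=0$ and $j\ge1$, it follows from \eqref{EqnJP} with $(x,a,b)=(\xi,\xi_{j-1},\xi_k)$ and the induction hypothesis. The case $j=0$ is symmetric. For $i,j\ge1$, take the same $x,a,b$ and $w=\xi_i$ in \eqref{EqnJPlin}. By the induction hypothesis and the case $i=0$, it reads $W(\xi_i,\xi_j)\xi_k+2\xi_{n+1}=2\xi_{n+1}+\xi_{n+1}$, as required.

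Any function on the spectrum of the symmetric matrix $N$ agrees there with a polynomial. Hence \eqref{EqnPower} gives, for all functions $\varphi$ and $\psi$,
\begin{equation}
\label{EqnCalc}
W\bigl(\varphi(N)\xi\bigr)\,\psi(N)\xi=N\varphi(N)^2\psi(N)\,\xi .
\end{equation}
The function $\varphi_t(\lambda)=\frac t2\tau(t^2\lambda/4)$ solves $\dot\varphi_t=\frac12(1-\lambda\varphi_t^2)$ with $\varphi_0=0$. By \eqref{EqnRiccati} and \eqref{EqnCalc}, $\eta(t)=\varphi_t(N)\xi$ for small $t$.

The curve $\eta(t)$ is analytic on $[0,1]$. Its component along a nonzero $\xi^{(\lambda)}$ equals $\varphi_t(\lambda)\xi^{(\lambda)}$ up to the first pole of $t\mapsto\varphi_t(\lambda)$, so no such pole lies in $[0,1]$. Thus $\lambda>-\pi^2$, and $\eta(1)=\varphi_1(N)\xi$. Since $y=R_\theta(2\eta(1))$, this is the first formula.

By \eqref{EqnCalc}, $\xi^{(\lambda)}$ is an eigenvector of $W(\eta(1))$ with eigenvalue $\lambda\varphi_1(\lambda)^2<1$. The second formula follows from the scalar identity $2\,\ell\bigl(\lambda\varphi_1(\lambda)^2\bigr)\varphi_1(\lambda)=1$, valid for $\lambda>-\pi^2$.
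\end{proof}

\subsection{Equivalence with Riemannian gradient descent}

With $\xi=-\alpha\nabla f(\theta)$, Theorem~\ref{ThmExp} writes the Riemannian step \eqref{EqnRGD} as a reflected mirror step with a modified gradient. We now determine, among all potentials, when no modification is needed and when a change of step-size is enough.

\begin{theos}
\label{ThmGD}
\begin{enumerate}[(i)]
\item The identity $R_\theta(\xi)=\exp_\theta([\nabla^2G(\theta)]^{-1}\xi)$ holds for all $\theta$ and all small $\xi$ if and only if $V$ is affine.
\item Let $p\ge2$. The curve $t\mapsto R_\theta(t\xi)$ is a reparametrized geodesic near $t=0$, for all $\theta$ and $\xi$, if and only if $V$ is simple quadratic.
\item If $V$ is simple quadratic with constant $\kappa$, then the step \eqref{EqnRGD}, whenever it is defined, equals the reflected mirror descent step with step-size
\[
\tilde\alpha=\alpha\,\tau\bigl(\kappa\alpha^2\rho^2/4\bigr),\qquad\text{where}\quad\rho^2=\nabla f(\theta)^T[\nabla^2G(\theta)]^{-1}\nabla f(\theta).
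\]
\end{enumerate}
\end{theos}

\begin{proof}
If $W(\xi)=\kappa\xi\xi^T$, then $\xi$ is an eigenvector of $W(\xi)V^{-1}$ with eigenvalue $\kappa\,\xi^TV^{-1}\xi$. Theorem~\ref{ThmExp} gives (iii), and sufficiency in (i) and (ii).

For necessity in (ii), normalize $V=I$ at a point. The hypothesis says that the curve $\eta(t)$ of Lemma~\ref{LemExpand} stays on the line spanned by $v$. Hence $r$ and $2T_1+T_2$ are multiples of $v$. By \eqref{EqnPair}, the quartic form $v^TV''[v,v]v$ has gradient $4r$, so it is constant on the unit sphere. Thus $r=2\kappa\|v\|_2^2\,v$ for a smooth function $\kappa=\kappa(\mu)$. In general co-ordinates this says
\begin{equation}
\label{EqnB}
BV^{-1}\xi=0,\qquad\text{where}\quad B=V''[\xi,\xi]-2\kappa\,\xi\xi^T .
\end{equation}
Differentiate \eqref{EqnB} with respect to $\mu$ in a direction $x$. At the normalized point, with $\xi=v$, equation \eqref{EqnComm} gives
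\begin{equation}
\label{EqnDB}
V'''[x,v,v]\,v-2(x^T\nabla\kappa)\|v\|_2^2\,v=B\,V'[v]\,x .
\end{equation}
Multiplying by $v^T$ and using $v^TB=0$, we get $T_2=2\|v\|_2^4\,\nabla\kappa$. By \eqref{EqnP}, $P(v)=2\|v\|_2^4\,v^T\nabla\kappa$ and
\[
2T_1+T_2=\nabla P-2T_2=-2\|v\|_2^4\,\nabla\kappa+8\|v\|_2^2\,(v^T\nabla\kappa)\,v .
\]
This is a multiple of $v$ for every $v$, and $p\ge2$, so $\nabla\kappa=0$. The point was arbitrary, so $\kappa$ is constant and $T_1=T_2=0$ everywhere. By Lemma~\ref{LemRigid}, $V$ is quadratic, and hence $B$ does not depend on $\mu$.

Equation \eqref{EqnDB} now says that $BV^{-1}V'[\xi]=0$ at every $\mu$. Differentiating in the direction $\xi$ gives $BV^{-1}V''[\xi,\xi]=0$. Together with \eqref{EqnB} this yields $BV^{-1}B=0$. Since $B$ is symmetric and $V$ is positive definite, $B=0$, that is, $W(\xi)=\kappa\xi\xi^T$.

For necessity in (i), Lemma~\ref{LemExpand} gives $r=0$, so \eqref{EqnB} holds with $\kappa\equiv0$. The same argument then applies for every $p\ge1$ and gives $W=0$.
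\end{proof}

Table~\ref{TableStep} lists the resulting step-sizes. It includes the Gaussian, Poisson and Bernoulli families, which are the three running examples of~\cite{RM}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|r|l|}
\hline
Family & $\kappa$ & $\tilde\alpha$\\ \hline
$\mathcal{N}(\theta,I)$, Poisson & $0$ & $\alpha$\\ \hline
Bernoulli, categorical & $-1$ & $(2/\rho)\tan(\alpha\rho/2)$\\ \hline
Negative multinomial & $1$ & $(2/\rho)\tanh(\alpha\rho/2)$\\ \hline
\end{tabular}
\caption{Step-sizes at which reflected mirror descent equals Riemannian gradient descent}
\label{TableStep}
\end{center}
\end{table}

\subsection{Connection to Bhattacharyya centroids}

In an exponential family, $J/2$ is the Bhattacharyya distance. A \emph{centroid} of $a,b\in\Theta$ is a minimizer of $x\mapsto J(x,a)+J(x,b)$. Nielsen and Boltz~\cite{NB} study these centroids, and give a fixed-point iteration for them that uses only $g$ and $h$.

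\begin{cors}
\label{CorCentroid}
The variance function is quadratic if and only if every point has a neighbourhood in which the centroid of any two points is their Riemannian midpoint.
\end{cors}

\begin{proof}
Fix $\theta$. The Hessian of $J(\cdot,\theta)$ at $\theta$ is $\frac12\nabla^2G(\theta)$. So there is a closed ball $D\subset\Theta$ around $\theta$ on which $J(\cdot,a)$ is strictly convex for all $a\in D$. By strict monotonicity of $g$, the function $J(\cdot,a)$ increases along rays from $a$. It is therefore bounded below outside the interior of $D$ by a positive constant, uniformly for $a$ near $\theta$. Hence any $a,b$ close enough to $\theta$ have a unique centroid, which is the only critical point of $J(\cdot,a)+J(\cdot,b)$ in $D$. Their Riemannian midpoint also lies in $D$. Since $\nabla_xJ(x,a)=-\eta_x(a)$, a point $x$ is critical exactly when $\sigma_x(a)=b$. The two directions now follow from parts (c) and (d) of Theorem~\ref{ThmMain}.
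\end{proof}

\section{Discussion}

Mirror descent is a first-order approximation to a step along a geodesic. We have shown that reflecting alternately in the two co-ordinate systems improves this approximation for every potential, and reproduces geodesics exactly if and only if the variance function is quadratic. Three classical classes of exponential families thereby acquire algorithmic descriptions. For affine variance functions a reflected mirror step is the exponential map. For simple quadratic ones it is the exponential map after a change of step-size. For quadratic ones the map $\sigma_\theta$ is the geodesic symmetry.

Two questions remain open. Our error expansions for general potentials are local, and it would be useful to have non-asymptotic versions with constants independent of the dimension, for instance for self-concordant barriers. One may also weaken exactness and ask only that the scheme conserve its speed, in the sense that the covectors $\eta_x(y)$ at $x$ and $\eta_y(x)$ at $y$ always have the same Riemannian norm. We do not know whether this alone forces the variance function to be quadratic.

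\end{document}
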